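\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{\bf Minimax Rates for Distributed Learning from Lasso, Gradient and Hessian Summaries under Weak Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In several methods for multi-source regression, each of $K$ clients holds $n$ records and reports a Lasso estimate, together with the gradient and Hessian of its loss at that estimate. With $q$ active variables among $p$, the known error bound for integrative clustered regression contains an aggregation term $q^{3/2}\log p/n$ that does not decrease with $K$. We ask how much better any server can do with the same summaries, given the active set and the clusters. We consider logistic regression with bounded, well-conditioned, client-specific covariates and signals below the local Lasso threshold. We assume that $q\log p$ is at most a small power of $n$, and that $K\le p$ is at most polynomial in $n$. In this setting we determine the minimax rate for the least favorable linear contrast. When $K\asymp n^a$ and $a$ is not an integer, the minimax squared $\ell_2$ error has order $(q\log p)^{d}\,q/(Kn)$, where $d=0,1,3,6,9,12,\dots$ for $\lfloor a\rfloor=0,1,2,3,4,5,\dots$. Thus the aggregation term can be reduced by a polynomial factor when $a>1$, but the pooled-data rate is attainable if and only if $K=O(n/(q\log p)^2)$. We also give an example with a smoothed Huber loss, valid for $q^2\log p\ll n$ and every $K\le p$, in which no server can reduce the order of the aggregation term.
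\end{abstract}

\section{Introduction}

When hospitals, banks or genetic studies cannot pool their records, a joint analysis has to rest on summary statistics. A widely used choice in high dimensions is the triple formed by a local Lasso estimate and the gradient and Hessian of the local loss at that estimate. It is sent once, and it gives the server a quadratic approximation to each local loss. Averages of debiased Lasso estimators (Lee et al., 2017; Battey et al., 2018) are built from it. So are the SHIR estimator of Cai, Liu and Xia (2022) and the integrative clustered regression (ICR) estimator of Chen, Zhang, Ma and Fang (2022), which allow the clients to differ.

The quadratic approximation has a cost. Suppose that $K$ clients hold $n$ records each, that $N=Kn$, and that $q$ of the $p$ variables are active. For a fixed number of clusters of comparable sizes, Theorem 1 of Chen et al.\ (2022) bounds the $\ell_2$ error of the oracle ICR estimator by
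\begin{equation}\label{icr}
O_p\Big(\sqrt{q/N}+q^{3/2}\log p/n\Big).
\end{equation}
The result assumes bounded covariates, a smooth loss, $q^4\log p\ll n$ and $K\ll p$, among other regularity conditions. The first term is the pooled-data rate. The second is negligible when $K\ll\sqrt N/(q\log p)$, and restrictions of this form appear in all the papers above. The bound does not tell us whether the restriction comes from the estimator or from the summaries. The latter is far from obvious, since for $p\gg n$ the Hessian has more entries than the raw data.

The lower bounds that we know of concern other questions. Rosenblatt and Nadler (2016) and Tepav\v{c}evi\'c et al.\ (2026) determine the error of particular averaging rules. Duchi et al.\ (2014), Braverman et al.\ (2016) and Salehkaleybar et al.\ (2021) allow any server but limit the number of bits. On the constructive side, Montagnani et al.\ (2026) and Zhang (2026) reduce the approximation error by transmitting derivatives of higher order, which changes the summaries.

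Here we keep the summaries and leave the server unrestricted. Our main results concern logistic regression with client-specific covariate distributions, in the regime where every signal is too weak for a local Lasso to select. They assume that the active set and the clusters are given, that $q\log p$ is at most a small power of $n$, and that $K\le p$ is at most polynomial in $n$. First, we construct a server whose error keeps decreasing after (\ref{icr}) has leveled off. Second, we prove a matching lower bound. For $K\asymp n^a$ with non-integer $a$, the minimax squared error exceeds the pooled-data order $q/N$ by the following factor.
\begin{center}
\begin{tabular}{c|cccccc}
range of $a$&$(0,1)$&$(1,2)$&$(2,3)$&$(3,4)$&$(4,5)$&$\cdots$\\ \hline
factor&$1$&$q\log p$&$(q\log p)^3$&$(q\log p)^6$&$(q\log p)^9$&$\cdots$
\end{tabular}
\end{center}
Third, the lower bound shows that $K=O(\sqrt N/(q\log p))$ is necessary for any server to reach the pooled-data rate. Finally, the improvement over (\ref{icr}) depends on the model. For a smoothed Huber loss that meets the regularity conditions of Chen et al.\ (2022), we construct two populations whose coefficients differ by order $q^{3/2}\log p/n$ and whose summaries coincide with high probability.

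Several of our tools are classical. Pairing a polynomial estimator with a lower bound from two mixtures goes back to Lepski et al.\ (1999). Cai and Low (2011) use Hermite polynomials for this purpose, and Wu and Yang (2016) use Poisson sampling. Estimating equations that are insensitive to nuisance parameters to a high order appear in Waterman and Lindsay (1996). Our last example uses functions that agree near the query point, as in Nemirovski and Yudin (1983). Under weak signals, quadratic aggregation is essentially the one-step method of meta-analysis, whose bias was studied by Greenland and Salvan (1990).

Section 2 describes the setting and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

\section{Methods}

\subsection{Estimation from Summary Statistics}

The $K$ clients are independent. Client $k$ holds $n$ i.i.d.\ records $(x_i^{(k)},y_i^{(k)})$, where $x_i^{(k)}\in\mathbb R^p$ has first coordinate $1$. The law of a record may depend on $k$. The local loss is $\widehat{\mathcal L}_k(\theta)=n^{-1}\sum_if(\theta^\top x_i^{(k)},y_i^{(k)})$, and the true coefficient vector minimizes its expectation. The client's \emph{message} is
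\begin{equation}\label{message}
\widetilde\theta^{(k)}=\arg\min_\theta\Big\{\widehat{\mathcal L}_k(\theta)+\lambda\sum_{j\ge2}|\theta_j|\Big\},\qquad
\widetilde g^{(k)}=\nabla\widehat{\mathcal L}_k(\widetilde\theta^{(k)}),\qquad
\widetilde V^{(k)}=\nabla^2\widehat{\mathcal L}_k(\widetilde\theta^{(k)}).
\end{equation}
As usual in Lasso theory, $\lambda=A\sqrt{\log p/n}$, where $A$ is any sufficiently large constant. A \emph{server rule} is an arbitrary, possibly randomized, function of the $K$ messages.

Like the oracle estimator in (\ref{icr}), a rule may use the true clusters and a set $\mathcal A=\{1,\dots,q\}$ containing the support. We therefore treat one cluster, with $K$ clients and coefficient vector $\theta^*$. Our upper bounds apply to each cluster separately, and they remain valid if $\mathcal A$ and the clusters are replaced by estimates that are correct with probability tending to one. Our lower bounds remain valid in the presence of other clusters, whose laws can be held fixed.

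\subsection{Computational Algorithm}

Take the logistic loss $f(a,y)=B(a)-ya$ with $B(a)=\log(1+e^a)$, and put
\[
G_k=\sum_ix_i^{(k)}x_i^{(k)\top},\qquad S_k=\sum_ix_i^{(k)}y_i^{(k)}.
\]
Let $e_1$ be the first coordinate vector. If $\widetilde\theta^{(k)}=\widetilde\alpha e_1$, so that the local fit has only an intercept, then
\begin{equation}\label{recover}
G_k=n\widetilde V^{(k)}/B''(\widetilde\alpha),\qquad S_k=B'(\widetilde\alpha)G_ke_1-n\widetilde g^{(k)}.
\end{equation}

The bias of quadratic aggregation involves unreported covariate moments of order three and higher. We group these terms and their products by their total degree $j$, and we cancel the largest groups first. For $j\ge3$, let $i(j)=\lfloor j/3\rfloor$ and $w(j)=j-2i(j)$. List the integers $j\ge3$ by increasing $w(j)$, breaking ties by decreasing $j$:
\[
(j_1,j_2,\dots)=(3;\ \ 6,4;\ \ 9,7,5;\ \ 12,10,8;\ \ 15,13,11;\ \ \dots).
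\]
Let $J_d=\{j_1,\dots,j_d\}$, with $J_0$ empty, and define
\[
\mathcal T_dF=\Big[\prod_{j\in J_d}\Big(1-\frac{t}{j-1}\,\frac{\partial}{\partial t}\Big)F(t)\Big]_{t=1}.
\]
This functional preserves constants and annihilates $t^{j-1}$ for $j\in J_d$. For $\theta=\alpha e_1+\gamma$ with $\gamma_1=0$, set
\begin{align*}
V_k&=B''(\alpha)G_k,\qquad U_k=S_k-B'(\alpha)G_ke_1-V_k\gamma,\\
\Phi_k(t)&=\{U_k-(t-1)V_k\gamma\}\exp\big\{(t-1)\gamma^\top U_k-(t-1)^2\gamma^\top V_k\gamma/2\big\}.
\end{align*}
Our estimating function is $\Psi_k(\theta)=\mathcal T_d\Phi_k$. For $d=0$ it is the linearized score $U_k$. For $d=1$ it is $U_k-\frac12(U_kU_k^\top-V_k)\gamma$, which uses the dispersion of the scores to correct their mean.

Let $r$ be a fixed positive integer with $K\le n^r$, and take $d=d_N$ as defined in Section 3.1.
\begin{enumerate}[Step 1.]
\item Compute $G_k$ and $S_k$ from (\ref{recover}), and keep the coordinates in $\mathcal A$.
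\item Let $T=1$ if $K\le\sqrt n$, and $T=8r+2$ otherwise. Split the clients into batches $\mathcal B_1,\dots,\mathcal B_T$ of nearly equal size. Let $\widehat\theta^{\,0}$ be the local estimate of the first client in $\mathcal B_1$.
\item For $l=1,\dots,T$, evaluate $V_k$ and $\Psi_k$ at $\widehat\theta^{\,l-1}$ and set
\[
\widehat\theta^{\,l}=\widehat\theta^{\,l-1}+\Big(\sum_{k\in\mathcal B_l}V_k\Big)^{-1}\sum_{k\in\mathcal B_l}\Psi_k.
\]
\item Return $\widehat\theta=\widehat\theta^{\,T}$, with zeros outside $\mathcal A$.
\end{enumerate}
If some local fit has a nonzero slope, or if an inverse does not exist, return zero. All iterations take place on the server.

\section{Theoretical Properties}

\subsection{Notations and Definitions}

Limits are taken as $n,p\to\infty$. The norm $\|\cdot\|$ is Euclidean or spectral. The letters $c$ and $C$ denote positive constants that do not depend on $(n,p,q,K)$. Put
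\[
L=q\log p,\qquad\beta=q\sqrt{\log p/n},\qquad\epsilon_j=L^{i(j)}\beta^{w(j)}.
\]
With $b_0=\infty$, define
\begin{equation}\label{rate}
s_d=\sqrt{L^d/N},\qquad b_d=\epsilon_{j_d}/\sqrt{nL},\qquad R_N=\min_{d\ge0}\,(s_d+b_{d+1}).
\end{equation}
Here $s_d$ is the stochastic error after $d$ cancellations, and $b_{d+1}$ is the remaining bias. The first bias, $b_1=q^{3/2}\log p/n$, is the aggregation term of (\ref{icr}). Let $d_N$ be the least $d\ge0$ with $b_{d+1}\le s_{d+1}$.

Suppose that $L\le n^{1/8}$ and $K\le n^r$. Since $\beta\le L/\sqrt n$, we have $L^3\beta\le1$, so $b_d$ is nonincreasing. Also $b_d\le n^{-1/2}(L\beta)^{d/3}\le n^{-1/2-d/12}$, so $d_N<6r$. Because $s_d$ increases, $R_N\ge\min(s_d,b_d)$ for every $d$. At $d=d_N$ and $d=d_N+1$, this minimum equals $s_{d_N}$ and $b_{d_N+1}$, respectively. Hence
\begin{equation}\label{dual}
R_N\asymp s_{d_N}+b_{d_N+1}\asymp\max_{0\le d\le6r}\min(s_d,b_d).
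\end{equation}

\subsection{Minimax Rates for Logistic Regression}

We use the following conditions, in which $(x,y)$ is a record of any client and $C_x$ is a sufficiently large fixed constant.
\begin{enumerate}[({A}1)]
\item $\|x\|_\infty\le C_x$, $\E xx^\top\preceq C_xI$ and $\E x_{\mathcal A}x_{\mathcal A}^\top\succeq C_x^{-1}I$.
\item Given $x$, the response is Bernoulli with mean $B'(x^\top\theta^*)$. The vector $\theta^*$ is supported in $\mathcal A$, and $|\theta_1^*|\le1$.
\item $\|\theta^*-\theta_1^*e_1\|\le\sqrt{q\log p/n}$ and $\max_j|\mathrm{Cov}(x_j,y)|\le\sqrt{\log p/n}$.
\item $3\le q<p$, $q\log p\le n^\kappa$ and $K\le\min(p,n^r)$.
\end{enumerate}
Let $\mathcal W$ be the class of $K$-tuples of record laws satisfying (A1)--(A3) with a common $\theta^*$. Condition (A3) is the weak-signal condition. It permits coefficients of order $\sqrt{\log p/n}$, which are large relative to the pooled noise level when $K$ is large. By Lemma \ref{null} in the Appendix, members of $\mathcal W$ satisfy Conditions (C1)--(C5) of Chen et al.\ (2022). These ask for bounded covariates, sub-Gaussian $f'$, a well-conditioned Hessian on $\mathcal A$, bounded Lipschitz $f''$, and local estimation and prediction errors of order $\sqrt{q\log p/n}$.

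\begin{thm}\label{upper}
Assume (A4) with $\kappa=1/8$. Uniformly over $\mathcal W$ and over deterministic unit vectors $u$, the estimator of Section 2.2 satisfies
\[
u^\top(\widehat\theta-\theta^*)=O_p(R_N),\qquad\|\widehat\theta-\theta^*\|=O_p(\sqrt q\,R_N).
\]
\end{thm}

\begin{thm}\label{lower}
For every $r$ there are $\kappa\in(0,1/8]$ and $c>0$ such that the following holds under (A4), for all large $n$ and $p$. There is a unit vector $u$ for which
\[
\inf_{\check\theta}\ \sup_{\mathcal W}\ P\big\{|u^\top(\check\theta-\theta^*)|\ge cR_N\big\}\ge1/5,
\]
where the infimum is over all server rules.
\end{thm}

Thus $R_N$ is the minimax rate, in probability, for the least favorable contrast. When $q$ is bounded, it is also the $\ell_2$ rate. As $K$ grows, the rate alternates between stretches where it falls like $K^{-1/2}$ and plateaus at the heights $b_1,b_2,\dots$. Each plateau multiplies the subsequent variance by $q\log p$. Away from the plateaus, we obtain the $\ell_2$ rate for growing $q$ as well.

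\begin{cor}\label{stair}
Let $a>0$ be a non-integer and $K\asymp n^a$. Put $d=0$ if $a<1$, $d=1$ if $1<a<2$, and $d=3\lfloor a\rfloor-3$ if $a>2$. There is $\kappa=\kappa(a)>0$ such that, under (A4) with $r=\lceil a\rceil$, the minimax rate in probability for $\|\check\theta-\theta^*\|^2$ over $\mathcal W$ is
\[
(q\log p)^d\,q/N.
\]
\end{cor}

\begin{cor}\label{threshold}
Assume (A4) with the $\kappa$ of Theorem \ref{lower}. A server rule with $\|\check\theta-\theta^*\|=O_p(\sqrt{q/N})$ uniformly over $\mathcal W$ exists if and only if $K=O\big(\sqrt N/(q\log p)\big)$.
\end{cor}

The necessity in Corollary \ref{threshold} carries over to every class containing $\mathcal W$. In this range of dimensions, the restriction on $K$ in Chen et al.\ (2022) is therefore sharp, including its powers of $q$ and $\log p$.

\begin{rem}
In the hard instances, every nonzero slope has order $\sqrt{\log p/n}$, and the full $p\times p$ matrix $\E xx^\top$ is well conditioned. The only property of the Lasso that we use is that it returns the intercept-only fit. The lower bounds therefore also cover a refitted Lasso, and they cover any statistic computed from (\ref{message}), such as a debiased Lasso.
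\end{rem}

\subsection{A Loss with an Irreducible Aggregation Error}

Let $f(a,y)=\rho(y-a)$, where $\rho$ is even and $\rho''(z)=\min\{1,(2-|z|)_+\}$. This is a Huber loss with rounded corners. It is convex, $f'$ is bounded, and $f''$ is bounded and Lipschitz.

\begin{thm}\label{huber}
Suppose that $4\le q<p$, $q^2\log p\ll n$ and $K\le p$. There are record laws $P_0,P_1$, with true coefficient vectors $\theta^0,\theta^1$ supported in $\mathcal A$, that have the following properties.
\begin{enumerate}[(a)]
\item Under both laws, the covariates are bounded, and $\E xx^\top$ and the population Hessian at the true vector have eigenvalues of order one. The local estimation and prediction errors are $O_p(\sqrt{q\log p/n})$ uniformly over clients.
\item $\theta^1_q-\theta^0_q\ge c\,q^{3/2}\log p/n$. The value $\theta_q^0$ can be chosen to be $0$ or $\lambda/5$.
\item For any two assignments of $P_0$ and $P_1$ to the clients, the total variation distance between the joint laws of the messages tends to zero. This remains true if the clients also send their design matrices.
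\end{enumerate}
\end{thm}

Consequently, under one of the two laws, any server rule errs by order $q^{3/2}\log p/n$ with probability at least $1/2-o(1)$. This happens even when all $N$ records are i.i.d. The second term of (\ref{icr}) therefore cannot be improved under Conditions (C1)--(C5) of Chen et al.\ (2022) alone. The same example shows that a server cannot always distinguish a coefficient of this size from zero, or two clusters at this separation from one cluster.

\section{Conclusion}

For weak-signal logistic regression, the summaries (\ref{message}) contain more information than the bound (\ref{icr}) reflects. Recovering it costs an explicit power of $q\log p$ in variance, and the range of $K$ in which the pooled-data rate is attainable stays the same. For general smooth losses, the aggregation term cannot be reduced.

Our upper bound needs weak signals and knowledge of the active set and clusters. For classes that also contain strong signals, we have only the lower bound. The logistic lower bound uses differences among the clients' covariate distributions, and we have not optimized its exponent $\kappa$. Near the plateaus, the $\ell_2$ rate is determined only within a factor $\sqrt q$. Our results do not restrict protocols that send other messages or use further rounds.

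\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. \emph{Ann. Statist.} 46, 1352--1382.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{Proc. STOC}.

Cai, T., Liu, M. and Xia, Y. (2022). Individual data protected integrative regression analysis of high-dimensional heterogeneous data. \emph{J. Amer. Statist. Assoc.} 117, 2105--2119.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Chen, Y., Zhang, Q., Ma, S. and Fang, K. (2022). Heterogeneity-aware clustered distributed learning for multi-source data analysis. arXiv:2211.02781, version of November 2022.

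Duchi, J. C., Jordan, M. I., Wainwright, M. J. and Zhang, Y. (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

Greenland, S. and Salvan, A. (1990). Bias in the one-step method for pooling study results. \emph{Statist. Med.} 9, 247--252.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. \emph{J. Mach. Learn. Res.} 18.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Montagnani, L., Coolen, A. C. C. and Jonker, M. A. (2026). An accurate and single-communication federated inference algorithm. arXiv:2608.27063.

Nemirovski, A. and Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Rosenblatt, J. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. \emph{Inf. Inference} 5, 379--404.

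Salehkaleybar, S., Sharifnassab, A. and Golestani, S. J. (2021). One-shot federated learning: theoretical limits and algorithms to achieve them. \emph{J. Mach. Learn. Res.} 22.

Tepav\v{c}evi\'c, P., Jakoveti\'c, D. and Savi\'c, M. (2026). One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83, 1--13.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 3702--3720.

Zhang, J. (2026). Enhancing federated learning methods with third-order optimization. arXiv:2611.39291.
\par\endgroup

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
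\setcounter{equation}{0}

We first prove four lemmas, and then the theorems and corollaries. Lemma \ref{main} contains the main construction. Throughout, $n$ and $p$ are large and $\ell=\log n$. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products, and $H$ bounds the total variation distance.

\begin{lem}\label{null}
Assume (A4) with $\kappa\le1/8$. Under every member of $\mathcal W$, with probability at least $1-1/p$, the following hold for all $k$:
\[
\widetilde\theta^{(k)}=\widetilde\alpha_ke_1,\qquad|\widetilde\alpha_k-\theta_1^*|\le C\sqrt{L/n},\qquad cnI\preceq(G_k)_{\mathcal{AA}}\preceq CnI.
\]
Here $B'(\widetilde\alpha_k)$ is the mean response of client $k$.
\end{lem}

\begin{proof}
By Hoeffding's inequality and $K\le p$, with the stated probability all entries of all $G_k/n$ and $S_k/n$ lie within $C\sqrt{\log p/n}$ of their means. The spectral error of $(G_k)_{\mathcal{AA}}/n$ is then at most $C\beta=o(1)$, which gives the third claim. The second follows from $|\E y-B'(\theta_1^*)|\le\E|x^\top\theta^*-\theta_1^*|\le C\sqrt{L/n}$.

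At $\widetilde\alpha_ke_1$, the derivative of the local loss in the intercept vanishes. The other partial derivatives are minus the sample covariances of $x_j$ and $y$. By (A3), they are smaller than $\lambda$ in absolute value when $A$ is large. Convexity, together with positive curvature in the intercept, makes this point the unique Lasso solution.
\end{proof}

The next lemma lets us shift the counts of design points while keeping the records i.i.d.\ within each client.

\begin{lem}\label{poisson}
Fix a positive integer $R$, and let $\mu\ge\sqrt n$. There is an integer-valued random variable $\nu$ with $|\nu-\mu|\le2\mu^{3/4}$ that has the following property. For every integer $z$ with $|z|\le\mu/4$, the law of $\nu+z$ is within total variation distance $Cn^{-R}$ of a mixture of Poisson laws with means in $[\mu/2,2\mu]$.
\end{lem}

\begin{proof}
Let $\varepsilon=\mu^{-1/4}$ and $I=8R$, so that $\varepsilon^I\le n^{-R}$. For $g$ supported in $[-1,1]$, integrate the Poisson law with mean $\mu+z+\mu^{3/4}v$ against $g(v)\,dv$. The resulting mass at $j$ is
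\[
\mu^{-3/4}\,\E g(X_j),\qquad X_j=(\Gamma_{j+1}-\mu-z)/\mu^{3/4},
\]
where $\Gamma_a$ is a gamma variable with shape $a$ and scale one. Write $v_j=\E X_j$. The $i$th central moment of $\Gamma_a$ is a polynomial in $a$ of degree at most $i/2$. That of $X_j$ is therefore $p_i(v_j)$, for a polynomial $p_i$ with coefficients $O(\varepsilon^i)$. For smooth $g$ and $|v_j|\le2$, Taylor's theorem gives
\[
\E g(X_j)=(g+\mathcal Dg)(v_j)+O(\varepsilon^I\|g^{(I)}\|_\infty),\qquad\mathcal Dg=\sum_{i=2}^{I-1}p_i\,g^{(i)}/i!.
\]

Fix a smooth nonzero function $\phi$ supported in $[-1,1]$, with $0\le\phi\le1$. Put $g_0=\phi^{I^3}$ and $g=\sum_{i=0}^{I-1}(-\mathcal D)^ig_0$. Then $g+\mathcal Dg=g_0+O(\varepsilon^I)$ and $\|g^{(I)}\|_\infty\le C$. Each term of $g-g_0$ involves at most $I^2$ differentiations, so $|g-g_0|\le C\varepsilon\phi^{I^3-I^2}$. Thus $g$ can be negative only where $\phi^{I^2}\le C\varepsilon$, and there $|g|\le C\varepsilon^I$. It follows that $\E g_+(X_j)=g_0(v_j)+O(\varepsilon^I)$ for $|v_j|\le2$.

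There are $O(\mu^{3/4})$ such $j$. By a Poisson tail bound, the remaining $j$ receive total mass at most $Ce^{-c\sqrt\mu}$. The mixture with weight $g_+$ is therefore within $O(\varepsilon^I)$, in $\ell_1$, of the sequence $\mu^{-3/4}g_0(v_j)$. This sequence has total mass of order one and depends on $(j,z)$ only through $j-z$. Normalizing both measures proves the lemma.
\end{proof}

\begin{lem}\label{local}
Let $\sqrt n\le m\le n$ and $\Omega=\{\zeta\in\mathbb C^3:\|\zeta\|\le2\ell^2/\sqrt m\}$. Suppose that each of $P_0,P_1$ is the law of a sum
\[
X_1(1,0,0)+X_2(1,1,0)+X_3(1,0,1)+Z'
\]
of independent terms. Here $Z'$ takes finitely many values in $\mathbb Z^3$, and each $X_i$ is binomial with at least $m/2$ trials and success probability in $[1/4,1/2]$. Let $M_0,M_1$ be the moment generating functions. Let $M(\zeta)=\exp(\zeta^\top\mu+\zeta^\top\Sigma\zeta/2)$ with $cmI\preceq\Sigma\preceq CmI$. Suppose that, uniformly on $\Omega$ and for some $\varepsilon\le1$,
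\[
M_0=(1+o(1))M,\qquad|M_1-M_0|\le\varepsilon(1+\sqrt m\|\zeta\|)^C|M|.
\]
Then $H^2(P_0,P_1)\le C\varepsilon^2+Ce^{-c\ell^2}$.
\end{lem}

\begin{proof}
Apply Chernoff's bound at $\pm c\ell/\sqrt m$ times the coordinate vectors. It shows that both laws give mass at most $Ce^{-c\ell^2}$ to $\{z:\|z-\mu\|>\ell\sqrt m\}$. For any other $z\in\mathbb Z^3$, let $\xi=\Sigma^{-1}(z-\mu)$, so that $\|\xi\|\le C\ell/\sqrt m$. Fourier inversion gives, for $\sigma=0,1$,
\[
P_\sigma(z)=(2\pi)^{-3}\int_{[-\pi,\pi]^3}M_\sigma(\xi+\mathrm iv)e^{-(\xi+\mathrm iv)^\top z}\,dv.
\]
The three binomial factors yield $|M_\sigma(\xi+\mathrm iv)|\le M_\sigma(\xi)e^{-cm\|v\|^2}$. Indeed, their tilted success probabilities stay away from $0$ and $1$, and on the cube
\[
(1-\cos v_0)+(1-\cos(v_0+v_1))+(1-\cos(v_0+v_2))\ge c\|v\|^2.
\]
Moreover,
\[
M(\xi+\mathrm iv)e^{-(\xi+\mathrm iv)^\top z}=\exp(-\xi^\top\Sigma\xi/2-v^\top\Sigma v/2).
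\]
Let $\varphi$ be the $N(\mu,\Sigma)$ density. The region $\|v\|>\ell^2/\sqrt m$ contributes at most $C\varphi(z)e^{-c\ell^4}$ to $P_\sigma(z)$. On the remaining region, $\xi+\mathrm iv\in\Omega$. Therefore $P_0(z)=(1+o(1))\varphi(z)$ and
\[
|P_1(z)-P_0(z)|\le C\varphi(z)\big\{\varepsilon(1+\|z-\mu\|/\sqrt m)^C+e^{-c\ell^4}\big\}.
\]
Sum $(P_1(z)-P_0(z))^2/P_0(z)$ over these $z$ and add the two tail masses.
\end{proof}

Let $q_0$ be the largest power of two not exceeding $q-1$, so that $q_0\ge q/2$. Let $\mathsf H_0=(1,\dots,1),\mathsf H_1,\dots,\mathsf H_{q_0-1}$ be the rows of a Hadamard matrix of order $q_0$. We regard them as vectors in $\mathbb R^p$ supported on the coordinates $2,\dots,q_0+1$, and we put $u_l=\mathsf H_l/\sqrt{q_0}$.

\begin{lem}\label{main}
For fixed $d\ge0$ and $r$, there are $\kappa\in(0,1/8]$ and $c>0$ with the following property. If (A4) holds and $1\le Q\le\min(K,q_0-1)$, then for every server rule some member of $\mathcal W$ satisfies
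\[
P\Big\{\sum_{l=1}^Q|u_l^\top(\check\theta-\theta^*)|^2\ge cQ\min(s_d,\,b_dQ^{-d})^2\Big\}\ge1/5.
\]
\end{lem}

\begin{proof}
\emph{Step 1: the models.} Put $m=n/(200q)$, $m'=m/Q$, $\alpha=-\log2$ and $\vartheta=c_0\beta$, where $c_0$ is a small absolute constant. Then $m\vartheta^2\asymp L$ and $m'\ge\sqrt n$. We will choose $\Delta>0$ with $Q\Delta=o(\vartheta)$. For $\sigma\in\{0,1\}^Q$, let
\[
\theta^\sigma=\alpha e_1+q_0^{-1}\Big(\vartheta\mathsf H_0+\Delta\sum_{l=1}^Q\sigma_l\mathsf H_l\Big).
\]
Responses follow the logistic model with this coefficient vector. Each record has one of the following types. Types are kept distinct even if their covariates coincide.
\begin{itemize}
\item Three \emph{common anchors}: $x=e_1+t_1\mathsf H_0$ with $t_1\in\{-1,0,1\}$.
\item For each block $l\le Q$, two \emph{block anchors}: $x=e_1+t_2\mathsf H_l$ with $t_2=\pm1$.
\item For each block $l\le Q$, ten \emph{hidden types}: $x=e_1+t_1\mathsf H_0+t_2\mathsf H_l$ with $t_1\in\{-2,\dots,2\}$ and $t_2=\pm1$.
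\item One \emph{ordinary type}: $x=e_1\pm\mathsf H_l1\{l>Q\}+\xi$. Here the sign is uniform, $l$ is uniform on $\{1,\dots,q_0-1\}$, and $\xi$ has uniform signs in the coordinates after $q_0+1$ and zeros elsewhere. All these choices are independent.
\end{itemize}
Set $t_2=0$ for common anchors and $t_1=0$ for block anchors. The linear predictor is $\alpha$ for ordinary records, and it is $\alpha+t_1\vartheta+t_2\sigma_l\Delta$ for the others.

Call a distribution of types \emph{admissible} if it is proportional to weights lying in $[m/2,2m]$ for anchors, in $[m'/2,2m']$ for hidden types, and in $[n/4,2n]$ for the ordinary type. The non-ordinary weights sum to at most $n/15$. Hence each anchor has probability of order $1/q$, each hidden type has probability of order $1/(qQ)$, and the ordinary type has probability at least $3/4$.

Admissible distributions give members of $\mathcal W$. To see this, write $v=v_1e_1+\sum_{l\ge0}a_lu_l+v'$, with $v'$ supported after coordinate $q_0+1$. The ordinary type contributes order $v_1^2+\sum_{l>Q}a_l^2+\|v'\|^2$ to $\E(v^\top x)^2$. The anchors contribute between $c\sum_{l=0}^Qa_l^2$ and $C\|v\|^2$, and the hidden types contribute at most $C\|v\|^2$. Since $\|x\|_\infty\le3$, (A1) holds. Also
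\[
\|\theta^\sigma-\alpha e_1\|\le2\vartheta/\sqrt{q_0},\qquad|\mathrm{Cov}(x_j,y)|\le C\E|x^\top\theta^\sigma-\alpha|\le C(\vartheta+Q\Delta)/q.
\]
This gives (A3) for small $c_0$.

For each $\sigma$ we will mix over admissible distributions, independently across clients. We will show that the message laws for any two $\sigma$ differing in one coordinate are within total variation distance $1/3$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that every estimator of $\sigma$ has expected Hamming error at least $Q/3$ for some $\sigma$. Its Hamming error is then at least $Q/6$ with probability at least $1/5$. Since $u_l^\top\theta^\sigma=\sigma_l\Delta/\sqrt{q_0}$, the lemma follows by rounding, provided that
\begin{equation}\label{goal}
\Delta/\sqrt{q_0}\asymp\min(s_d,b_dQ^{-d}).
\end{equation}

For $d=0$, fix any admissible distribution and take $\Delta=c(Km)^{-1/2}$. The Kullback--Leibler divergence between neighboring laws of the raw data is at most $CKm\Delta^2$, so Pinsker's inequality gives the required distance. Condition (\ref{goal}) holds, and $Q\le\min(K,q)$ gives $Q\Delta\le Cq/\sqrt n=o(\vartheta)$. From now on, $d\ge1$.

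\emph{Step 2: changes of the design that preserve $G_k$.} We write $\varrho$ for $n^{-1/4}(L\ell)^C$. The exponent may increase a finite number of times and depends only on $d$. At the end we choose $\kappa$ so small that $\varrho L^{(d+1)/2}\to0$.

Let $\chi_i(t_1)=(-1)^{i-t_1}\binom{i}{t_1+2}$ be the coefficients of an $i$th difference. On the ten hidden types of a block, define
\[
\omega_0(t)=\chi_3(t_1)1\{t_2=1\},\qquad\omega_i(t)=\chi_{i-1}(t_1)\,t_2\quad(i=3,4,5).
\]
Each of these vectors is orthogonal to all polynomials in $(t_1,t_2)$ of degree at most two. Let $h=\lfloor m'/(56d)\rfloor$. For $\mathbf c=(\mathbf c_0,\mathbf c_3,\mathbf c_4,\mathbf c_5)\in\{0,\dots,d\}^4$, put $z(\mathbf c)=h\sum_i\mathbf c_i\omega_i$. Then $\|z(\mathbf c)\|_\infty\le m'/4$. Adding $z(\mathbf c)$ to the counts of the hidden types changes neither the sample size nor $G_k$.

For $\eta=(\eta_0,\eta_1,\eta_2)\in\mathbb C^3$, let
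\[
D_i(\eta)=h\sum_t\omega_i(t)B(\eta_0+t_1\eta_1+t_2\eta_2),\qquad D=(D_0,D_3,D_4,D_5).
\]
At $\alpha$, the third, fourth and fifth derivatives of $B$ are $2/27$, $-2/27$ and $-10/81$. In particular, none of them vanishes. A finite difference equals the product of its steps times an average of the corresponding derivative. On any ball $\|\eta-(\alpha,0,0)\|\le C\beta\ell^2$, we therefore have
\begin{equation}\label{Dexp}
D_0=hB^{(3)}(\alpha)\eta_1^3(1+O(\varrho)),\qquad D_i=2hB^{(i)}(\alpha)\eta_1^{i-1}\eta_2(1+O(\varrho))\quad(i=3,4,5).
\end{equation}
All four functions are $O(\varrho)$ on this ball, because $m\beta^3\asymp L\beta$. For $j\in J_d$, define
\[
F_j=(e^{D_0}-1)^{i(j)-1}\big(e^{D_{j-3i(j)+3}}-1\big).
\]
Since $i(j)\le d$, this is a linear combination of the functions $e^{\mathbf c\cdot D}$ with bounded coefficients. By (\ref{Dexp}), there are real numbers $f_j$ such that
\begin{equation}\label{Fexp}
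F_j(\eta)=f_j\,\frac{\eta_2}{\vartheta}\Big(\frac{\eta_1}{\vartheta}\Big)^{j-1}(1+O(\varrho)),\qquad|f_j|\asymp h^{i(j)}\vartheta^j\asymp Q^{-i(j)}\epsilon_j\ge Q^{-d}\epsilon_{j_d}.
\end{equation}

\emph{Step 3: two priors.} Choose real numbers $a_j$ so that
\[
\mathsf P(\tau)=1+\sum_{j\in J_d}a_j\tau^{j-1}
\]
has a zero of order at least $d$ at $\tau=1$. The conditions are $\sum_ja_j(j-1)^i=-1\{i=0\}$ for $0\le i<d$, which form a nonsingular Vandermonde system. For a small constant $c_1$, set
\[
\delta=c_1\min\{Q^{-d}\epsilon_{j_d},\ L^{(d+1)/2}K^{-1/2}\},\qquad\iota=B''(\alpha)(2m+10m'),\qquad\Delta=\frac{\delta}{\iota\vartheta}.
\]
Then $\delta\le L\beta=O(\varrho)$ and $\Delta/\vartheta\asymp\delta/L$, so $Q\Delta=o(\vartheta)$. Also $\Delta/\sqrt{q_0}\asymp\delta/\sqrt{nL}$, which is (\ref{goal}). Define
\[
W_0=(d+1)^{-4}\sum_{\mathbf c}e^{\mathbf c\cdot D},\qquad W_1=W_0+\delta\sum_{j\in J_d}a_jF_j/f_j.
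\]
By (\ref{Fexp}), if $c_1$ is small, then $W_s=\sum_{\mathbf c}\pi_s(\mathbf c)e^{\mathbf c\cdot D}$ with all $\pi_s(\mathbf c)>0$, for $s=0,1$. Let $\eta^s=(\alpha,\vartheta,s\Delta)$. Our priors on $\mathbf c$ are
\[
\Pi_s(\mathbf c)=\pi_s(\mathbf c)\,e^{\mathbf c\cdot D(\eta^s)}/W_s(\eta^s).
\]

\emph{Step 4: realization by i.i.d.\ records.} Generate the type counts of one client as follows. For each non-ordinary type, draw an independent variable from Lemma \ref{poisson}, with $R=r+3$, taking $\mu=m$ for anchors and $\mu=m'$ for hidden types. Denote this family by $\nu$. In each block $l$, draw $\mathbf c\sim\Pi_{\sigma_l}$ independently and add $z(\mathbf c)$ to the hidden counts. Let the ordinary count be Poisson, with a mean that is uniform on $[n/4,2n]$. Finally, condition on the total count being $n$. We call this the \emph{ideal experiment}.

The conditioning event does not involve the variables $\mathbf c$. Its probability is at least $c/n$, because the ordinary count takes each integer value in $[n/2,n]$ with at least that probability. Before conditioning, Lemma \ref{poisson} places the counts within distance $Cqn^{-R}$ of a mixture of independent Poisson counts with admissible weights as means. Given total $n$, such a mixture is a mixture of multinomial laws with admissible probabilities. Hence, over all $K$ clients, the ideal experiment is within distance $CKqn^{1-R}=o(1)$ of a mixture of members of $\mathcal W$ with coefficient vector $\theta^\sigma$.

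By Lemma \ref{null}, the messages agree with a fixed function of $(G_k,S_k)_{k\le K}$ with probability $1-o(1)$. It thus suffices to compare these statistics in the ideal experiment.

\emph{Step 5: comparison of neighbors.} Let $\sigma_l=s\in\{0,1\}$ vary, with the other coordinates of $\sigma$ fixed. Reveal $\nu$, the ordinary records, and the records of all blocks other than $l$. Their joint law does not depend on $s$. Together with
\[
Z=\sum y\,(1,t_1,t_2),
\]
summed over the common anchors and block $l$, they determine $(G_k,S_k)$. Given $\nu$, the vector $Z$ is independent of the revealed records.

Fix $\nu$, and let $\Lambda(\eta)=\sum_t\nu_tB(\eta_0+t_1\eta_1+t_2\eta_2)$, summed over the fifteen types in $Z$. By the definition of $\Pi_s$, the conditional moment generating function of $Z$ is exactly
\begin{equation}\label{mgf}
M_s(\zeta)=\exp\{\Lambda(\eta^s+\zeta)-\Lambda(\eta^s)\}\ \frac{W_s(\eta^s+\zeta)}{W_s(\eta^s)}.
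\end{equation}
We check the conditions of Lemma \ref{local}, with $\mu=\nabla\Lambda(\eta^0)$ and $\Sigma=\nabla^2\Lambda(\eta^0)$. The anchors supply the three binomial terms. Let $\zeta=(\zeta_0,\zeta_1,\zeta_2)\in\Omega$. Then $\|\zeta\|/\vartheta\le C\ell^2$, so all arguments below lie in a ball on which (\ref{Dexp}) holds. On that ball, the bounds on $\nu$ and the symmetry of the types give
\begin{equation}\label{hess}
\nabla^2\Lambda=B''(\alpha)\,\mathrm{diag}(5m+10m',\ 2m+20m',\ 2m+10m')+O(m\varrho).
\end{equation}
In particular, $\Sigma$ has eigenvalues of order $m$. Since $m\|\zeta\|^3=O(\varrho)$ and $W_0=1+O(\varrho)$, we have $M_0=(1+O(\varrho))M$.

By (\ref{hess}), changing $s$ from $0$ to $1$ multiplies the first factor of (\ref{mgf}) by
\[
\exp\{\Delta\iota\zeta_2+O(\Delta m\varrho\|\zeta\|)\}=1+\delta\zeta_2/\vartheta+O(\delta\varrho).
\]
For the second factor, apply Cauchy's estimate to $W_0-1=O(\varrho)$ on a ball of twice the radius. This gives $W_0(\eta^1+\zeta)-W_0(\eta^0+\zeta)=O(\varrho\Delta/\beta)=O(\delta\varrho)$. Put $\tau=1+\zeta_1/\vartheta$. Then (\ref{Fexp}) yields
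\[
\frac{W_1(\eta^1+\zeta)}{W_0(\eta^0+\zeta)}=1+\delta\,\frac{\zeta_2}{\vartheta}\{\mathsf P(\tau)-1\}+O(\delta\varrho).
\]
At $\zeta=0$, this ratio is $1+O(\delta\varrho)$. Combining the three ratios, we obtain
\[
\frac{M_1(\zeta)}{M_0(\zeta)}=1+\delta\,\frac{\zeta_2}{\vartheta}\,\mathsf P\Big(1+\frac{\zeta_1}{\vartheta}\Big)+O(\delta\varrho).
\]
Now $\mathsf P$ vanishes to order $d$ at $1$, and $1/\vartheta\asymp\sqrt{m/L}$. With our choice of $\kappa$, it follows that
\[
|M_1-M_0|\le C\delta L^{-(d+1)/2}(1+\sqrt m\|\zeta\|)^C|M|\qquad\text{on }\Omega.
\]
Lemma \ref{local} applies uniformly in $\nu$. Summing over the clients, the squared Hellinger distance between the two ideal laws of $(G_k,S_k)_{k\le K}$ is at most
\[
CK\delta^2L^{-(d+1)}+CKe^{-c\ell^2}\le Cc_1^2+o(1).
\]
For small $c_1$, this and Step 4 place the message laws within distance $1/3$, as required.
\end{proof}

\bigskip
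\noindent\textbf{Proof of Theorem \ref{upper}}

By Lemma \ref{null}, with probability tending to one the algorithm agrees with the version that uses the true $G_k$ and $S_k$. We analyze that version on the coordinates in $\mathcal A$. We condition on the designs and assume $cnI\preceq G_k\preceq CnI$. Since $d=d_N<6r$, constants may depend on $d$.

\emph{Step 1: the Taylor remainder.} Fix a client, drop its index, and let $|\alpha|\le2$. Define
\[
D(z)=\sum_i\big\{B(\alpha+x_i^\top z)-B(\alpha)-B'(\alpha)x_i^\top z-B''(\alpha)(x_i^\top z)^2/2\big\}.
\]
Let $D^{[j]}$, $j\ge3$, be its homogeneous part of degree $j$. The function $B$ is analytic and bounded on the complex disc of radius $3$ about $\alpha$, so $|B^{(j)}(\alpha)|\le Cj!$. For complex $z$ with $\|z\|\le C\sqrt{L/n}$, we have $\max_i|x_i^\top z|\le C\beta$ and $\sum_i|x_i^\top z|^2\le CL$. By the Cauchy--Schwarz inequality and $G\preceq CnI$,
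\begin{equation}\label{Dj}
|D^{[j]}|\le C^jL\beta^{j-2},\qquad\|\nabla D^{[j]}\|\le C^j\sqrt{nL}\,\beta^{j-2},\qquad\|\nabla^2D^{[j]}\|\le C^jn\beta^{j-2}.
\end{equation}
Summing over $j$, the function $D$ itself satisfies the bounds for $j=3$.

\emph{Step 2: the first batch.} Write $\widehat\theta^{\,0}=\alpha e_1$ and $z=\theta^*-\alpha e_1$. By Lemma \ref{null}, $\|z\|\le C\sqrt{L/n}$ with probability tending to one. The identity $\E S_k=B'(\alpha)G_ke_1+B''(\alpha)G_kz+\nabla D_k(z)$ holds for every value of $\alpha$. Hence
\[
\widehat\theta^{\,1}-\theta^*=\frac1{B''(\alpha)}\Big(\sum_{\mathcal B_1}G_k\Big)^{-1}\sum_{\mathcal B_1}\{S_k-\E S_k+\nabla D_k(z)\}.
\]
We have $\mathrm{Cov}(S_k)\preceq CnI$ and $\|\nabla D_k(z)\|\le C\sqrt{nL}\,\beta=Cnb_1$. Therefore
\begin{equation}\label{pilot}
u^\top(\widehat\theta^{\,1}-\theta^*)=O_p(s_0+b_1),\qquad\|\widehat\theta^{\,1}-\theta^*\|=O_p(\sqrt q\,s_0+b_1).
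\end{equation}
If $K\le\sqrt n$, then $b_1\le n^{-13/16}\le s_0\le R_N$, and the theorem follows. Suppose now that $K>\sqrt n$. Then
\begin{equation}\label{small}
\sqrt q\,R_N\le\sqrt q\,(s_0+b_1)=o(n^{-5/8}).
\end{equation}

\emph{Step 3: the mean of $\Psi$.} Fix $\theta=\alpha e_1+\gamma$, and suppose that $h=\theta^*-\theta$ has $\|h\|\le n^{-5/8}$. Then $\|\gamma\|\le2\sqrt{L/n}$ and $L\beta+\sqrt{nL}\|h\|\le2n^{-1/16}$. The Bernoulli moment generating function gives the exact identity
\[
\E\exp(v^\top U-v^\top Vv/2)=\exp\{v^\top Vh+D(\gamma+h+v)-D(\gamma+h)\}.
\]
Taking the gradient at $v=(t-1)\gamma$, we obtain, for complex $|t|\le2$,
\[
\E\Phi(t)=\{Vh+\nabla D(t\gamma+h)\}\exp\{(t-1)\gamma^\top Vh+D(t\gamma+h)-D(\gamma+h)\}.
\]
By (\ref{Dj}), the exponent is $O(n^{-1/16})$, and it differs from $D(t\gamma)-D(\gamma)$ by $O(\sqrt{nL}\|h\|)$. Also $\|\nabla D(t\gamma+h)-\nabla D(t\gamma)\|\le Cn\beta\|h\|$. Thus, in Euclidean norm,
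\[
\E\Phi(t)=Vh+F(t)+O(n^{15/16}\|h\|),\qquad F(t)=\nabla D(t\gamma)\,e^{D(t\gamma)-D(\gamma)}.
\]

Expand $e^{D(t\gamma)}$. The coefficient of $t^{j-1}$ in $F$ is a sum over the compositions of $j$ into parts of size at least three, and there are at most $2^j$ of these. By (\ref{Dj}), a composition with $i$ parts contributes at most $C^j\sqrt{n/L}\,L^i\beta^{j-2i}$. This bound increases with $i$, and $i\le i(j)$. The coefficient therefore has norm at most $C^j\sqrt{n/L}\,\epsilon_j$.

The functional $\mathcal T_d$ removes the terms with $j\in J_d$, and $|\mathcal T_dt^{j-1}|\le j^d$ for the others. We have $\max_{j\notin J_d}\epsilon_j=\epsilon_{j_{d+1}}$ and $\epsilon_{j+3}/\epsilon_j=L\beta\to0$. Summing the resulting geometric series gives $\|\mathcal T_dF\|\le Cnb_{d+1}$. By Cauchy's estimate, $\mathcal T_d$ is bounded for the supremum norm on $|t|\le2$. Consequently,
\begin{equation}\label{mean}
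\|\E\Psi(\theta)-Vh\|\le Cn\big(n^{-1/16}\|h\|+b_{d+1}\big).
\end{equation}

\emph{Step 4: the variance of $\Psi$.} We have $\|\E U\|=\|Vh+\nabla D(\gamma+h)\|\le C\sqrt n$. By Hoeffding's inequality, each fixed moment norm of $v^\top U$ is then at most $C\sqrt n\|v\|$. In particular, the moment norms of $\gamma^\top U$ are $O(\sqrt L)$. Also $\gamma^\top V\gamma\le CL$ and $\|V\gamma\|\le C\sqrt{nL}$.

Let $Y_i$ be the $i$th derivative at $t=1$ of the exponential factor of $\Phi$. It is a fixed linear combination of the terms $(\gamma^\top U)^{i-2l}(\gamma^\top V\gamma)^l$, so its moment norms are $O(L^{i/2})$. Since $\Phi^{(i)}(1)=UY_i-iV\gamma Y_{i-1}$, and $\mathcal T_d$ involves only $i\le d$, we conclude that
\begin{equation}\label{var}
\mathrm{Cov}\{\Psi(\theta)\}\preceq CnL^dI.
\end{equation}

\emph{Step 5: iteration.} Put $h_l=\theta^*-\widehat\theta^{\,l}$. For $l\ge2$, the responses in batch $l$ are independent of $h_{l-1}$. Condition on $h_{l-1}$, with $\|h_{l-1}\|\le n^{-5/8}$. By (\ref{mean}), (\ref{var}) and (\ref{dual}), the mean of $h_l$ has norm at most $C(n^{-1/16}\|h_{l-1}\|+R_N)$, and its covariance is at most $CR_N^2I$.

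Starting from (\ref{pilot}) and using (\ref{small}), induction shows that each $\|h_l\|$ is $o_p(n^{-5/8})$, and that
\[
\|h_l\|=O_p\big(n^{-5/8-(l-1)/16}+\sqrt q\,R_N\big).
\]
For $l\ge T-1=8r+1$, the first term is at most $N^{-1/2}\le R_N$. This proves the $\ell_2$ bound. For the last update, $u^\top h_T=O_p(n^{-1/16}\sqrt q\,R_N+R_N)=O_p(R_N)$, since $q\le n^{1/8}$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{lower}}

Take the smallest $\kappa$ given by Lemma \ref{main} for $0\le d\le6r$. Apply that lemma with $Q=1$ and with the value of $d$ that attains the maximum in (\ref{dual}). The claim follows with $u=u_1$. \hfill$\square$

\bigskip
\noindent\textbf{Proofs of Corollaries \ref{stair} and \ref{threshold}}

In Corollary \ref{stair}, $d$ is the number of $j\ge3$ with $w(j)<a$. Up to bounded powers of $L$, $s_d$ has order $n^{-(1+a)/2}$ and $b_l$ has order $n^{-(1+w(j_l))/2}$. Since $a$ is not an integer, a small $\kappa$ ensures that $b_{d+1}\le s_d\le b_dq^{-d}$ and $q\le K$. Thus $R_N\le2s_d$, and Theorem \ref{upper} gives the upper bound $qs_d^2$. Lemma \ref{main} with $Q=q_0-1\asymp q$ gives the matching lower bound.

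The condition in Corollary \ref{threshold} is equivalent to $KL^2=O(n)$, and hence to $b_1=O(\sqrt{q/N})$. It is sufficient by (\ref{pilot}). If it fails, then along a subsequence
\[
\frac{R_N}{\sqrt{q/N}}\ge\frac{\min(s_1,b_1)}{\sqrt{q/N}}=\min\big(\sqrt{\log p},\ L\sqrt{K/n}\big)\to\infty,
\]
and Theorem \ref{lower} excludes the rate $\sqrt{q/N}$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{huber}}

\emph{Step 1: the two laws.} Let $s=q-2$, $a=\lambda/5$ and $a'\in\{0,a\}$. Note that $qa\to0$. Let $\gamma\in\mathbb R^s$ have entries alternating between $a$ and $2a$. Let $v$ be the unit vector along the projection of $\mathbf 1\in\mathbb R^s$ onto $\gamma^\perp$. Then $v^\top\mathbf 1$ is the distance from $\mathbf 1$ to the span of $\gamma$, which is at least $(\lfloor s/2\rfloor/5)^{1/2}$. We write vectors in blocks of lengths $1,s,1,p-q$. Put $e=sa/4$, $\delta=e^2/\{4(q-1)\}$, and
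\[
\theta^0=(1,\gamma,a',0),\qquad\theta^1=\theta^0-\delta\,(0,\mathbf 1,-v^\top\mathbf 1,0).
\]
Since $\delta\asymp qa^2$, part (b) follows. Let $Y_0=3$ and $Y_1=2-e+\mathbf 1^\top\gamma-s\delta$. As $\delta=o(a)$, we have $2+a\le Y_1<3$.

Let $\xi_0,\xi_2,\dots,\xi_p$ be independent uniform signs, and write $\xi=(\xi_2,\dots,\xi_{q-1})$. Under $P_i$, a record is ordinary with probability $1-1/q$, in which case
\[
x=(1,\ \xi+v\xi_q,\ \xi_q,\ \xi_{q+1},\dots,\xi_p),\qquad y=x^\top\theta^0+\xi_0/2.
\]
Otherwise it is an outlier, with $x=(1,\xi_0\mathbf 1,0,0)$ and $y=1+\xi_0Y$. Here $Y$ is independent of $\xi_0$ and uniform on $\{-3,Y_i\}$.

\emph{Step 2: the population minimizers.} The second moment matrix $\Sigma$ of an ordinary $x$ is the identity except for the middle block
\[
\begin{pmatrix}I+vv^\top&v\\v^\top&1\end{pmatrix}.
\]
Its eigenvalues lie in $[1/3,3]$, and $\Sigma(\theta^0-\theta^1)=\delta(0,\mathbf 1,0,0)$. The outliers add a matrix of norm at most one to $\E xx^\top$.

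We have $\rho'(z)=z$ on $[-1,1]$, $\rho'(z)=3/2$ for $z\ge2$, and $\rho'(2-e)=(3-e^2)/2$. At both $\theta^0$ and $\theta^1$, the ordinary residuals lie in $(-1,1)$. Under $P_0$, the expected gradient at $\theta^0$ is therefore zero. Under $P_1$, the negative expected gradient at $\theta^1$ is
\[
\Big\{\Big(1-\frac1q\Big)\delta-\frac{e^2}{4q}\Big\}(0,\mathbf 1,0,0)=0.
\]
In both cases the population Hessian lies between $(1-1/q)\Sigma$ and $\E xx^\top$. By convexity, $\theta^i$ is the unique minimizer under $P_i$.

\emph{Step 3: the messages.} Couple the two samples of a client so that they differ only in the replacement of $Y_0$ by $Y_1$. At a point $\alpha e_1$ with $|\alpha-1|\le a/2$, the ordinary residuals lie in $(-1,1)$. The outlier residuals exceed $2$ in absolute value and have the same signs in both samples. In a neighborhood of $\alpha e_1$, the two empirical losses therefore differ by a constant.

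Let $g(\alpha)$ be their common negative gradient at $\alpha e_1$. Then
\[
g(\alpha)=g(1)-\frac{\alpha-1}{n}\sum_{\text{ordinary}}x_i,\qquad\E g(1)=\Big(1-\frac1q\Big)(0,\ \gamma+a'v,\ a',\ 0).
\]
Take $A$ large. By Hoeffding's inequality and $K\le p$, with probability tending to one every client has $\|g(1)-\E g(1)\|_\infty\le a/4$ and at least $n/2$ ordinary records. On this event, the first coordinate of $g$ vanishes at some $\widetilde\alpha$ with $|\widetilde\alpha-1|\le a/2$. Moreover,
\[
\|g(\widetilde\alpha)\|_\infty\le3a+a/4+a<\lambda.
\]
As in Lemma \ref{null}, $\widetilde\alpha e_1$ is the unique Lasso solution for both samples. The messages and the design matrices then coincide at every client, which proves (c).

Finally, $\|\widetilde\alpha e_1-\theta^i\|\le C\sqrt q\,a$, and this difference is supported in $\mathcal A$. The Gram matrix bound in the proof of Lemma \ref{null} needs only $\beta\to0$, so it gives the same order for the prediction error. Together with Step 2, this proves (a). \hfill$\square$

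\end{document}
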